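\documentclass[12pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\abs[1]{\left\lvert#1\right\rvert}
\renewcommand{\Pr}{\mathrm{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}

\title[Law of large numbers for random semigroups]{Law of large numbers for random semigroups in separable Banach spaces: necessary and sufficient conditions in complex time}
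\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A,A_1,A_2,\ldots$ be i.i.d.\ random bounded operators on a separable complex Banach space, with no assumption on the distribution of $\norm{A}$. Put $\rho(x)=\sup_k(\|A^kx\|/k!)^{1/k}$. We prove that $e^{A_1z/n}\ldots e^{A_nz/n}x\to e^{Gz}x$ in probability, uniformly on complex discs, for every $x$, if and only if $(A_1+\ldots+A_n)x/n\to Gx$ in probability and $s\Pr\{\rho(x)>s\}\to0$ for every $x$. In spaces of non-trivial type the same convergence is almost sure, with $G=\E A$, if and only if every $\rho(x)$ is integrable. This criterion fails in $\ell_1$. For separably valued $A$ and the norm topology, the weak law for compositions is equivalent to the weak law for sums already in real time.
\end{abstract}

\maketitle

\section{Introduction}

Compositions of independent random semigroups describe systems whose generator fluctuates rapidly. In quantum theory they act on a Hilbert space or, in the case of random channels, on a space of nuclear operators \cite{OSS19,GOSS}. The law of large numbers (LLN) states that the composition $e^{A_1t/n}\ldots e^{A_nt/n}$ is close to a non-random semigroup for large $n$. Early work on such products includes the random Trotter formula of Kurtz \cite{Kurtz} and the survey of Skorokhod \cite{Skorokhod}. For matrices see \cite{EH}.

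Dzhenzher and Sakbaev \cite[Theorem~2.4]{DS24} considered uniformly bounded i.i.d.\ generators on $\ell_p$, $1\leq p\leq2$. They obtained convergence in probability in the strong operator topology (SOT) of $\ell_2$, and conjectured it in SOT of $\ell_p$. Later they proved almost sure convergence in SOT for uniformly bounded generators on uniformly smooth spaces \cite{DS25}. A version for unbounded generators, which we do not consider here, is given in \cite{DS26}. The closest result to ours is due to Komagorov \cite[Corollary~2.3]{Kom}: on any Banach space, Bochner integrable i.i.d.\ generators satisfy the strong LLN in the norm topology. He derives the law for compositions from the law for sums.

The conditions in \cite{DS24,DS25,Kom} are sufficient ones. They require the norm of the generator to be at least integrable, and then the compositions are almost surely bounded in the operator norm. For sums of scalar variables much more is known: the theorems of Kolmogorov and Feller say exactly when the strong and the weak law hold.

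We find such criteria for compositions, when the convergence is understood in SOT and uniformly for time in complex discs. The criterion for the weak law holds in every separable Banach space. The criterion for the strong law holds in separable spaces of non-trivial type, in particular in $\ell_p$ for $1<p<\infty$, and it fails in $\ell_1$. Both criteria involve only the action of the generator on individual vectors. The norm of the generator may have arbitrarily heavy tails, and the norms of the compositions may tend to infinity. The sufficiency parts include the usual LLN on real segments. Real segments are not enough for the necessity parts in SOT. They are enough for the weak law in the norm topology, if the generator is separably valued.

Since the generators cannot be truncated by their norm, we truncate them on sets provided by Nikishin's factorization theorem. After that we estimate moments of order $3/4$ on individual vectors.

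The text is organized as follows.
In \S\ref{s:def} we state the main results (Theorems~\ref{t:weak} and~\ref{t:strong}).
They are proved in \S\ref{s:weak} and \S\ref{s:strong}.
In \S\ref{s:norm} we treat real time and the norm topology (Theorem~\ref{t:norm}).
The examples in \S\ref{s:exam} show the scope and the limits of the results.

\section{Formal definitions and notations}
\label{s:def}

Throughout, $X$ is a separable complex Banach space; a real space should be complexified. We equip the space $\Lcal(X)$ of bounded operators with the $\sigma$-algebra generated by the maps $U\mapsto Ux$, $x\in X$. A \emph{random operator} is a measurable map $\Omega\to\Lcal(X)$. By Pettis' theorem this is the same as a weakly measurable operator of \cite{DS24}. Distributions and independence refer to this $\sigma$-algebra. By separability the map $(U,x)\mapsto Ux$ is measurable, and so are norms, compositions and exponentials of random operators.

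Let $A,A_1,A_2,\ldots$ be i.i.d.\ random operators. For $z\in\Cx$ denote
\[
S_n:=A_1+\ldots+A_n,\qquad W_n(z):=e^{A_1z/n}\ldots e^{A_nz/n}.
\]
For an entire function $f$ with values in a Banach space denote $\abs{f}_R:=\sup_{\abs z\leq R}\norm{f(z)}$.

Let $G\in\Lcal(X)$. We say that $W_n(z)$ \emph{converges in probability (almost surely) in SOT to $e^{Gz}$ uniformly in any disc} if for all $x\in X$ and $R>0$
\[
\sup_{\abs z\leq R}\norm{(W_n(z)-e^{Gz})x}\to0\quad\text{in probability (almost surely).}
\]
The exceptional null set may depend on $x$.

For $U\in\Lcal(X)$, $x\in X$ and $h>0$ denote
\[
\rho(U,x):=\sup_{k\geq1}\left(\frac{\|U^kx\|}{k!}\right)^{1/k},\qquad
d_h(U,x):=\sum_{k\geq2}\frac{h^k\|U^kx\|}{k!}.
\]
We write $\rho(x):=\rho(A,x)$ and $d_h(x):=d_h(A,x)$, and call $\rho(x)$ the \emph{growth rate} of $x$. Note that
\[
\norm{Ax}\leq\rho(x)\leq\norm A\max(1,\norm x).
\]

\begin{lemma}[on the growth rate]
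\label{l:growth}
\leavevmode
\begin{enumerate}
\item[(a)] If $0<\lambda\leq1/2$ and $d_h(x)>\lambda$, then $h\rho(x)>\sqrt{\lambda/2}$.
\item[(b)] If $K\geq1$ and $\|e^{Aw}x\|\leq K$ for all $\abs w\leq h$, then $\rho(x)\leq K/h$.
\item[(c)] If either of the functions $\sup_{s>0}s\Pr\{\rho(x)>s\}$ and $\E\rho(x)$ is finite for all $x$, then it is bounded on the unit ball.
\end{enumerate}
\end{lemma}

\begin{proof}
If $u:=h\rho(x)\leq\sqrt{\lambda/2}\leq1/2$, then $d_h(x)\leq u^2/(1-u)\leq\lambda$. This gives (a). Part (b) follows from Cauchy's inequalities.

In (c) both functions are lower semicontinuous by Fatou's lemma. By Baire's theorem the given function is bounded on a closed ball with some centre $x_0$ and radius $\delta\leq1$. It remains to note that $\rho(x)\leq\delta^{-1}(\rho(x_0+\delta x)+\rho(x_0))$.
\end{proof}

In particular, if all $\rho(x)$ are integrable, then $(\E A)x:=\E(Ax)$ defines a bounded operator.

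\begin{theorem}[weak law; proved in \S\ref{s:weak}]
\label{t:weak}
Let $X$ be a separable complex Banach space, $A,A_1,A_2,\ldots$ be i.i.d.\ random operators on $X$, and $G\in\Lcal(X)$. Then $W_n(z)$ converges in probability in SOT to $e^{Gz}$ uniformly in any disc if and only if for every $x\in X$
\begin{gather}
\label{eq:add}
S_nx/n\to Gx\quad\text{in probability},\\
\label{eq:tail}
s\Pr\{\rho(x)>s\}\to0\quad\text{as }s\to\infty.
\end{gather}
\end{theorem}

\begin{corollary}[proved in \S\ref{s:weak}]
\label{c:weak}
If $\sup_{s>0}s\Pr\{\norm A>s\}<\infty$, then the convergence in Theorem~\ref{t:weak} is equivalent to \eqref{eq:add} alone.
\end{corollary}

The tail assumption in the corollary is sharp (Example~\ref{ex:sharp}). By Mourier's LLN \cite[Corollary~7.10]{LT}, condition \eqref{eq:add} holds with $Gx=\E(Ax)$ whenever $\E\norm{Ax}<\infty$. So Theorem~2.4 and Conjecture~2.5 of \cite{DS24} follow from the special case of the corollary where $X=\ell_p$ and $\norm A$ is bounded.

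Recall that $X$ has \emph{type} $p\in[1,2]$ if $\E\|\sum_j\varepsilon_jx_j\|\leq C(\sum_j\norm{x_j}^p)^{1/p}$ for all finite families $x_j\in X$, where $\varepsilon_j$ are independent symmetric signs. Every space has type $1$. Uniformly smooth spaces, e.g.\ $\ell_p$ for $1<p<\infty$, have type greater than $1$.

\begin{theorem}[strong law; proved in \S\ref{s:strong}]
\label{t:strong}
In the setting of Theorem~\ref{t:weak}, let $X$ have type $p>1$. Then $W_n(z)$ converges almost surely in SOT to $e^{Gz}$ uniformly in any disc if and only if
\[
\E\rho(x)<\infty\quad\text{for every }x\in X,\qquad\text{and}\qquad G=\E A.
\]
The `only if' part holds without the assumption on type.
\end{theorem}

The `if' part is false in $\ell_1$ (Example~\ref{ex:l1}). We do not know a criterion for the strong law in that space.

\section{Proof of Theorem~\ref{t:weak}}
\label{s:weak}

Fix $\theta:=3/4$. For a random operator $U$ denote
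\[
[U]:=\sup_{\norm x\leq1}\E\norm{Ux}^\theta.
\]
Then $[U+V]\leq[U]+[V]$. If a random vector $y$ is independent of $U$, then $\E\norm{Uy}^\theta\leq[U]\E\norm y^\theta$. Hence $[UV]\leq[U][V]$ for independent $U,V$.

We use three known facts. First, for entire $f$ the function $\norm f^\theta$ is subharmonic, so the bound on the Poisson kernel gives
\begin{equation}
\label{eq:sub}
\abs f_{R/2}^\theta\leq\frac3{2\pi}\int_0^{2\pi}\|f(Re^{i\varphi})\|^\theta\,d\varphi.
\end{equation}
Second, for independent events $E_i$ the inequality $1-u\leq e^{-u}$ gives
\begin{equation}
\label{eq:union}
\sum_i\Pr(E_i)\leq2\Pr\Bigl(\bigcup_iE_i\Bigr)\quad\text{if}\quad\Pr\Bigl(\bigcup_iE_i\Bigr)\leq\frac12.
\end{equation}
Third, partial sums $s_k$ of i.i.d.\ random vectors satisfy Montgomery-Smith's inequality \cite{MS}
\begin{equation}
\label{eq:ms}
\Pr\Bigl\{\max_{k\leq n}\norm{s_k}>30\lambda\Bigr\}\leq9\Pr\{\norm{s_n}>\lambda\}.
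\end{equation}

The next lemma is a form of the factorization theorem of Nikishin and Maurey \cite{Nikishin,Maurey}. We need it uniformly for a sequence of measures of unbounded mass, so we repeat the classical argument, cf.\ \cite[III.H]{Woj}.

\begin{lemma}[on factorization]
\label{l:fact}
Let $X$ have type $p\in[1,2]$. Let $(\Omega_n,\mu_n)$ be $\sigma$-finite measure spaces, and let $q_n(x)=q_n(\omega,x)$ be measurable in $\omega\in\Omega_n$ and a continuous seminorm in $x\in X$. Suppose that
\[
\lim_{\lambda\to\infty}\sup_n\mu_n\{q_n(x)>\lambda\}=0\quad\text{for every }x.
\]
Then for any $\eta>0$ there are $K\geq1$ and sets $B_n\subset\Omega_n$ with $\mu_n(B_n)\leq\eta$ such that for all $n$, $\norm x\leq1$ and $\lambda\geq K$
\[
\mu_n\{q_n(x)>K\}\leq\eta,\qquad
\mu_n(\{q_n(x)>\lambda\}\setminus B_n)\leq\eta(K/\lambda)^p.
\]
If the $\mu_n$ are probability measures, then also $\int_{\Omega_n\setminus B_n}q_n(x)^\theta d\mu_n\leq C\norm x^\theta$, with $C$ independent of $n$ and $x$.
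\end{lemma}

\begin{proof}
The sets $\{x:\sup_n\mu_n\{q_n(x)>j\}\leq\eta/8\}$, $j\in\N$, are closed by Fatou's lemma and cover $X$. One of them contains a ball. Taking differences, we find $K_0$ such that $\mu_n\{q_n(y)>K_0\}\leq\eta/4$ for all $n$ and $\norm y\leq1$. From now on we omit the index $n$.

Take a finite family with $\sum_j\norm{x_j}^p\leq2$ and put $y:=\sum_j\varepsilon_jx_j$. There is $L$, depending only on $X$ and $p$, such that $\norm y\leq L$ with probability at least $3/4$. At each point $\omega$, changing one sign shows that $q(y)\geq\max_jq(x_j)$ with probability at least $1/2$. So both hold with probability at least $1/4$. For $K:=\max(1,K_0L)$ Fubini's theorem gives
\begin{equation}
\label{eq:max}
\mu\Bigl\{\max_jq(x_j)>K\Bigr\}\leq\eta.
\end{equation}
This contains the first inequality.

Take a maximal family of disjoint sets $B^j$ for which there are $\norm{x_j}\leq1$ with $q(x_j)>K$ on $B^j$ and $\mu(B^j)>\eta\norm{x_j}^p$. It is at most countable. If a partial sum of $\sum_j\norm{x_j}^p$ exceeded $1$, then the first such sum would be at most $2$, and we would contradict \eqref{eq:max}. So \eqref{eq:max} applies to all finite subfamilies, and $B:=\bigcup_jB^j$ has measure at most $\eta$. By maximality, $\mu(\{q(y)>K\}\setminus B)\leq\eta\norm y^p$ for $\norm y\leq1$. Taking $y=Kx/\lambda$ we get the second inequality. The last assertion follows by integration, since $\theta<1$.
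\end{proof}

Until \S\ref{s:strong} we apply the lemma only with $p=1$.

\begin{lemma}[on sums]
\label{l:sums}
Let \eqref{eq:add} hold for every $x$. Then $s\Pr\{\norm{Ax}>s\}\to0$ for every $x$, and there is $C$ such that
\[
\Pr\{\norm{S_kx}>\lambda k\}\leq C/\lambda\quad\text{for all }k\in\N,\ \lambda>0,\ \norm x\leq1.
\]
Consequently $\sup_kk^{-\theta}[S_k]<\infty$, and $\E\norm{S_kx/k-Gx}^\theta\to0$ for every $x$.
\end{lemma}

\begin{proof}
By \eqref{eq:ms} for the vectors $A_ix-Gx$, we have $\max_{i\leq n}\norm{A_ix}/n\to0$ in probability. Now \eqref{eq:union} gives the first assertion.

By Lemma~\ref{l:fact} there is $K$ with $\Pr\{\norm{S_nx}>Kn\}\leq1/18$ for all $n$ and $\norm x\leq1$. Cut $S_{mk}x$ into $m$ blocks of length $k$. By \eqref{eq:ms}, with probability at least $1/2$ all blocks have norm at most $60Kmk$. So \eqref{eq:union} gives $\Pr\{\norm{S_kx}>60Kmk\}\leq1/m$ for all $m\in\N$, which is the required bound. It implies that the variables $\norm{S_kx/k}^\theta$, for $k\in\N$ and $\norm x\leq1$, are uniformly integrable. The remaining assertions follow.
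\end{proof}

The following is a discrete version of the non-commutative sewing argument \cite{FPM}, with $[\,\cdot\,]$ in place of a norm.

\begin{lemma}[on compositions]
\label{l:comp}
Let $\Delta_1,\ldots,\Delta_n$ be i.i.d.\ random operators. Denote
\[
\Sigma_k:=\Delta_1+\ldots+\Delta_k,\qquad\Pi_k:=(I+\Delta_1)\ldots(I+\Delta_k).
\]
Suppose that $a>0$ and $[\Sigma_k]\leq a(k/n)^\theta$ for all $k\leq n$. Then for $k\leq n$
\[
[\Pi_k-I-\Sigma_k]\leq25a^2(k/n)^{2\theta}\quad\text{whenever}\quad25a(k/n)^\theta\leq1.
\]
Moreover, $[\Pi_k]\leq M$ for all $k\leq n$, where $M\geq1$ depends only on $a$.
\end{lemma}

\begin{proof}
Denote $\Gamma_k:=\Pi_k-I-\Sigma_k$, so that $\Gamma_1=0$. We use induction on $k$. For $k\geq2$ write $k=l+m$ with $l,m\leq2k/3$. Let primes mark the operators built from $\Delta_{l+1},\ldots,\Delta_k$. Then
\[
\Gamma_k=\Gamma_l+\Gamma'_m+(\Pi_l-I)(\Pi'_m-I).
\]
The last two factors are independent. By the inductive hypothesis, $[\Pi_l-I]$ and $[\Pi'_m-I]$ are at most $2a(k/n)^\theta$. Since $l^{3/2}+m^{3/2}\leq\sqrt{2/3}\,k^{3/2}$, we get
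\[
[\Gamma_k]\leq\bigl(25\sqrt{2/3}+4\bigr)a^2(k/n)^{2\theta}\leq25a^2(k/n)^{2\theta}.
\]

For the `moreover' part put $\delta:=\min(1,(25a)^{-1/\theta})$. If $\delta n\geq1$, cut $\Pi_k$ into at most $\lceil2/\delta\rceil$ blocks of length at most $\delta n$; each has $[\,\cdot\,]\leq2$. If $\delta n<1$, there are fewer than $1/\delta$ factors, each with $[\,\cdot\,]\leq1+a$. So we may take $M=(2+a)^{\lceil2/\delta\rceil}$.
\end{proof}

\begin{proof}[Proof of the `if' part of Theorem~\ref{t:weak}]
Fix $R,\eta>0$. By Lemma~\ref{l:growth}(a) and \eqref{eq:tail},
\begin{equation}
\label{eq:small}
n\Pr\{d_{R/n}(x)>\lambda\}\to0\quad\text{as }n\to\infty,\text{ for all }x\in X,\ \lambda>0.
\end{equation}
Hence Lemma~\ref{l:fact} (on factorization) applies to $\Omega_n=\Lcal(X)$ and $q_n=d_{R/n}$, with $\mu_n$ equal to $n$ times the distribution of $A$. We obtain $K$ and sets $B_n\subset\Lcal(X)$ with $n\Pr\{A\in B_n\}\leq\eta$.

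By Lemma~\ref{l:growth}(c) there is $c$ such that $\Pr\{\rho(x)>s\}\leq c/s$ for $\norm x\leq1$. For such $x$ we have
\[
n\Pr\{A\notin B_n,\ d_{R/n}(x)>\lambda\}\leq
\begin{cases}
cR\sqrt{2/\lambda},&\lambda\leq1/2,\\
2cR,&1/2<\lambda<K,\\
\eta K/\lambda,&\lambda\geq K.
\end{cases}
\]
The right side is integrable against $\lambda^{\theta-1}d\lambda$, because $1/2<\theta<1$. By \eqref{eq:small} and dominated convergence,
\begin{equation}
\label{eq:rem}
n\E\bigl(\ind_{A\notin B_n}d_{R/n}(x)^\theta\bigr)\ \text{is at most }C\norm x^\theta\text{ and tends to }0.
\end{equation}

For $\abs z\leq R$ and $i\leq n$ put
\[
\Delta_i:=A_iz/n+\ind_{A_i\notin B_n}\bigl(e^{A_iz/n}-I-A_iz/n\bigr).
\]
The corresponding composition $\Pi_n=\Pi_n(z)$ is entire in $z$. With probability at least $1-\eta$ it equals $W_n(z)$ for all $z$. By Lemma~\ref{l:sums} and \eqref{eq:rem}, we have $[\Sigma_k]\leq a(k/n)^\theta$ for $k\leq n$, where $a$ does not depend on $k,n,z$. For the same reasons, for fixed $z$, $y\in X$ and $N\in\N$,
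\begin{equation}
\label{eq:block}
\E\norm{\Sigma_ky-zGy/N}^\theta\to0\quad\text{if }n\to\infty\text{ and }k/n\to1/N.
\end{equation}

Take $N$ with $25aN^{-\theta}<1$. Cut $\Pi_n$ into consecutive blocks $\Pi^{(1)},\ldots,\Pi^{(N)}$ of lengths $\lfloor n/N\rfloor$ or $\lceil n/N\rceil$. For $H:=I+zG/N$ we have
\[
\Pi_n-H^N=\sum_{j=1}^N\Pi^{(1)}\ldots\Pi^{(j-1)}\bigl(\Pi^{(j)}-H\bigr)H^{N-j}.
\]
The blocks are independent. So Lemma~\ref{l:comp} (on compositions) and \eqref{eq:block} give
\[
\limsup_{n\to\infty}\E\|(\Pi_n-H^N)x\|^\theta\leq25Ma^2N^{1-2\theta}\bigl(e^{R\norm G}\norm x\bigr)^\theta.
\]
Letting $N\to\infty$, we get $\E\|(\Pi_n(z)-e^{Gz})x\|^\theta\to0$ for each $\abs z\leq R$. These expectations are uniformly bounded, since $[\Pi_n]\leq M$. By \eqref{eq:sub},
\[
\E\sup_{\abs z\leq R/2}\|(\Pi_n(z)-e^{Gz})x\|^\theta\to0.
\]
As $R$ and $\eta$ are arbitrary, the required convergence follows.
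\end{proof}

\begin{proof}[Proof of the `only if' part of Theorem~\ref{t:weak}]
Since $W_n'(0)=S_n/n$, Cauchy's inequality gives \eqref{eq:add}. To prove \eqref{eq:tail} we first show that $n$ independent factors are simultaneously bounded on a random vector close to $x$. Then we replace this vector by $x$.

Denote $V_k(w):=e^{A_kw}\ldots e^{A_1w}$ and $V_0:=I$. The function $V_k(z/k)$ is distributed as $W_k(z)$. So the seminorms $\nu_k(y):=\abs{V_ky-y}_{1/k}$ satisfy the hypothesis of Lemma~\ref{l:fact}. By the Schwarz lemma,
\begin{equation}
\label{eq:schwarz}
\norm{V_k(w)y-y}\leq k\abs w\nu_k(y)\quad\text{for }k\abs w\leq1.
\end{equation}
The first inequality of Lemma~\ref{l:fact}, with $\eta=1/2$, now gives $\delta_0\in(0,1)$ such that
\begin{equation}
\label{eq:lower}
\Pr\{\norm{V_k(w)y}\geq\norm y/2\}\geq1/2\quad\text{for all }y\in X,\ k\abs w\leq\delta_0.
\end{equation}

\emph{Step 1: partial compositions.}
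Fix $x$ and put $\lambda:=2(e^{\norm G}\norm x+1)$. Take $0<\delta\leq\delta_0$, $n\geq1/\delta$ and $m:=\lfloor\delta n\rfloor$. Let $\tau$ be the first $k\geq1$ with $\abs{V_kx}_{1/n}>\lambda$. On $\{\tau=k\}$, $k\leq m$, let $w$ be the first point of a fixed dense sequence in the disc $\abs w\leq1/n$ with $\norm{V_k(w)x}>\lambda$. Conditionally on $A_1,\ldots,A_k$, apply \eqref{eq:lower} to the remaining $m-k$ factors. Summing over $k$, we get
\[
\Pr\{\tau\leq m\}\leq2\Pr\{\abs{V_mx}_{1/n}>\lambda/2\}\leq2\Pr\{\abs{W_mx}_1>\lambda/2\}\to0.
\]

\emph{Step 2: decoupling.}
We use the usual comparison of maxima of tangent sequences, cf.\ \cite[Chapter~5]{KW}. Let $A'_1,\ldots,A'_n$ be copies of $A$ and let $\kappa$ be uniform on $\{0,\ldots,m-1\}$, all independent of each other and of $(A_i)$. Denote
\[
g_w(y):=\max_{i\leq n}\|e^{A'_iw}y\|,\qquad
q_n(y):=\sup_{\abs w\leq1/n}g_w(V_\kappa(w)y).
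\]
Let $\pi_k:=\Pr\{\abs{V_{k+1}x}_{1/n}>\lambda\mid A_1,\ldots,A_k\}$. Given $(A_i)$, the probability of $\{q_n(x)>\lambda\}$ is at most $\frac nm\sum_{k<m}\pi_k$. We use this bound on $\{\tau>m\}$. Since $\E(\ind_{\tau>k}\pi_k)=\Pr\{\tau=k+1\}$, we obtain
\begin{equation}
\label{eq:dec}
\Pr\{q_n(x)>\lambda\}\leq(1+n/m)\Pr\{\tau\leq m\}\to0.
\end{equation}
This holds for every $x$ and every $\delta\leq\delta_0$, and $\lambda$ does not depend on $\delta$.

\emph{Step 3: a uniform bound for $g_w$.}
Fix $\eta>0$. Lemma~\ref{l:fact} for $\nu_k$ gives events $F_k$, determined by $A_1,\ldots,A_k$, with $\Pr(F_k)\geq1-\eta$ and $\E(\ind_{F_k}\nu_k(y)^\theta)\leq C_1\norm y^\theta$. Put $F_0:=\Omega$. By \eqref{eq:schwarz},
\begin{equation}
\label{eq:near}
\E\bigl(\ind_{F_\kappa}\norm{y-V_\kappa(w)y}^\theta\bigr)\leq C_1\delta^\theta\norm y^\theta\quad\text{for }\abs w\leq1/n.
\end{equation}
For this step choose $\delta$ so that $C_1\delta^\theta\leq1/4$. By \eqref{eq:dec}, Lemma~\ref{l:fact} also applies to $q_n$. It gives events $E_n$ with $\Pr(E_n)\geq1-\eta$ and $\E(\ind_{E_n}q_n(y)^\theta)\leq C_2\norm y^\theta$.

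Let $H_n$ be the event, determined by $A'_1,\ldots,A'_n$, that
\[
\Pr(E_n\cap F_\kappa\mid A'_1,\ldots,A'_n)\geq1/2\quad\text{and}\quad\max_{i\leq n}\norm{A'_i}\leq L_n.
\]
By Markov's inequality we can choose the constant $L_n$ so that $\Pr(H_n)\geq1-5\eta$. The second condition ensures that
\[
\beta_n:=\sup\bigl\{\E(\ind_{H_n}g_w(y)^\theta):\norm y\leq1,\ \abs w\leq1/n\bigr\}
\]
is finite. We have $g_w(y)\leq q_n(y)+g_w(y-V_\kappa(w)y)$, and $(F_\kappa,V_\kappa)$ is independent of $(A'_i)$. So for $\norm y\leq1$ and $\abs w\leq1/n$ inequality \eqref{eq:near} gives
\[
\tfrac12\E\bigl(\ind_{H_n}g_w(y)^\theta\bigr)\leq\E\bigl(\ind_{H_n\cap E_n\cap F_\kappa}g_w(y)^\theta\bigr)\leq C_2+\beta_n/4.
\]
Hence $\beta_n\leq4C_2$ for all large $n$.

\emph{Step 4: conclusion.}
Keep $F_k,H_n,C_1,C_2$. Now let $\delta\leq\delta_0$ be arbitrary, with a new independent $\kappa$. By \eqref{eq:near} and Step~3,
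\[
\E\bigl(\ind_{H_n\cap F_\kappa}g_w(x-V_\kappa(w)x)^\theta\bigr)\leq4C_1C_2\delta^\theta\norm x^\theta\quad\text{for }\abs w\leq1/n.
\]
Here $g_w(x-V_\kappa(w)x)$ is the norm of an entire function of $w$ with values in $X^n$, equipped with the maximum norm. By \eqref{eq:sub}, Markov's inequality and \eqref{eq:dec},
\[
\limsup_{n\to\infty}\Pr\Bigl\{\sup_{\abs w\leq1/(2n)}g_w(x)>\lambda+1\Bigr\}\leq6\eta+12C_1C_2\delta^\theta\norm x^\theta.
\]
Letting $\delta\to0$ and then $\eta\to0$, we see that the left side is zero. By Lemma~\ref{l:growth}(b) and \eqref{eq:union}, we have $n\Pr\{\rho(x)>2(\lambda+1)n\}\to0$. This implies \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:weak}]
Assume \eqref{eq:add} and $\Pr\{\norm A>s\}\leq c/s$. Let $L\geq1$. If $\norm A\leq Ls$ and $\norm{Ax}\leq e^{-L}s$, then $\|A^kx\|/k!\leq s^k$ for all $k\geq1$, i.e.\ $\rho(x)\leq s$. So by Lemma~\ref{l:sums} (on sums) we have $\limsup_{s\to\infty}s\Pr\{\rho(x)>s\}\leq c/L$. As $L$ is arbitrary, \eqref{eq:tail} holds.
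\end{proof}

\section{Proof of Theorem~\ref{t:strong}}
\label{s:strong}

We will expand $W_n(z)x$ into asymmetric $U$-statistics. For a measurable function $\phi$ on $\Lcal(X)^m$ with values in a separable Banach space denote
\[
\Ucal_n\phi:=n^{-m}\sum_{1\leq i_1<\ldots<i_m\leq n}\phi(A_{i_1},\ldots,A_{i_m}),\qquad\E\phi:=\E\phi(A_1,\ldots,A_m).
\]
To sum over $m$ we need a maximal inequality with the factor $1/m!$. Its proof uses Berk's observation that symmetric $U$-statistics form a reverse martingale \cite{Berk}, and the known device of symmetrizing by random labels, see \cite{Janson}.

\begin{lemma}[on $U$-statistics]
\label{l:ustat}
If $\E\norm\phi<\infty$, then $\Ucal_n\phi\to\E\phi/m!$ almost surely, and for $\lambda>0$
\[
\Pr\Bigl\{\sup_n\norm{\Ucal_n\phi}>\lambda\Bigr\}\leq\frac{2\cdot4^m\E\norm\phi}{m!\,\lambda}.
\]
\end{lemma}

\begin{proof}
In the inequality we may assume that $\phi\geq0$. Let $u_1,u_2,\ldots$ be i.i.d.\ uniform on $[0,1]$ and independent of $(A_i)$. For an $m$-element set $J\subset\N$ let $\tilde\phi(J)$ be the value of $\phi$ at $(A_i)_{i\in J}$, listed in increasing order of $u_i$. This is a symmetric function of the pairs $(A_i,u_i)$. So the averages $Z_n$ of $\tilde\phi(J)$ over $J\subset\{1,\ldots,n\}$, $n\geq m$, form a reverse martingale with mean $\E\phi$.

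For $N=1,2,4,\ldots$ put $Y_N:=N^{-m}\sum_{J\subset(N,2N]}\tilde\phi(J)$. These variables are independent, $Y_N$ is distributed as $\Ucal_N\phi$, and $Y_N\leq2^m\sup_nZ_n/m!$. By Doob's inequality,
\[
\pi:=\Pr\Bigl\{\sup_NY_N>2^{-m}\lambda\Bigr\}\leq\frac{4^m\E\phi}{m!\,\lambda}.
\]
If $\pi>1/2$, there is nothing to prove. Otherwise $\sum_N\Pr\{\Ucal_N\phi>2^{-m}\lambda\}\leq2\pi$ by \eqref{eq:union}. The inequality follows, since $\Ucal_n\phi\leq2^m\Ucal_N\phi$ for $N/2<n\leq N$.

By the inequality, the set of $\phi$ for which the convergence holds is a closed subspace of $L^1$. So it suffices to consider $\phi=\ind_{D_1\times\ldots\times D_m}$. For $m=1$ this is the scalar strong law. For $m>1$ and $\phi':=\ind_{D_1\times\ldots\times D_{m-1}}$ we have
\[
\Ucal_n\phi=n^{-m}\sum_{j=2}^n\ind_{D_m}(A_j)\,(j-1)^{m-1}\,\Ucal_{j-1}\phi'.
\]
The convergence follows by induction, the scalar strong law and summation by parts.
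\end{proof}

\begin{proof}[Proof of the `if' part of Theorem~\ref{t:strong}]
Fix $R>0$. In this proof $N$ runs over $1,2,4,\ldots$. By Lemma~\ref{l:growth}(c), $c:=\sup_{\norm y\leq1}\E\rho(y)<\infty$. Since $\sum_{N<u}N\leq2u$, Lemma~\ref{l:growth}(a) gives
\begin{equation}
\label{eq:dyadic}
\sum_NN\Pr\{d_{R/N}(y)>\lambda\}\leq2cR\sqrt{2/\lambda}\quad\text{for }\norm y\leq1,\ \lambda\leq1/2.
\end{equation}
Consider the space of pairs $(N,U)$, $U\in\Lcal(X)$, whose $N$-th layer carries $N$ times the distribution of $A$. On it consider the seminorm $d_{R/N}(U,\cdot)$. The left side of \eqref{eq:dyadic} is finite at $\lambda=1/2$, hence tends to $0$ as $\lambda\to\infty$. So Lemma~\ref{l:fact} (on factorization) applies to this single space, with $\eta=1$. Since $p>1$, its tail bound is integrable at infinity, while \eqref{eq:dyadic} is integrable at zero. We obtain sets $B_N\subset\Lcal(X)$ such that for all $y$
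\begin{equation}
\label{eq:L1}
\sum_NN\Pr\{A\in B_N\}\leq1,\qquad
\sum_NN\E\bigl(\ind_{A\notin B_N}d_{R/N}(y)\bigr)\leq C_0\norm y.
\end{equation}

Let $\alpha$ run over $0$ and the pairs $(N,k)$ with $k\geq2$. Denote
\[
L_0(U):=RU,\qquad L_{N,k}(U):=2N\ind_{U\notin B_N}(R/N)^kU^k/k!.
\]
By \eqref{eq:L1}, we have $\E\sum_\alpha\norm{L_\alpha(A)y}\leq C\norm y$. If $N\leq n<2N$, $\abs z\leq R$ and $U\notin B_N$, then
\begin{equation}
\label{eq:expand}
e^{Uz/n}=I+\frac1n\Bigl(\frac zRL_0(U)+\sum_{k\geq2}\frac n{2N}\Bigl(\frac{zN}{Rn}\Bigr)^kL_{N,k}(U)\Bigr),
\end{equation}
and all coefficients inside the brackets have modulus at most $1$. By \eqref{eq:L1} and the Borel--Cantelli lemma, almost surely for all large $n$ this formula applies to each of $A_1,\ldots,A_n$.

Fix $x$. For $m\geq1$ define functions of $U_1,\ldots,U_m$ by
\[
\psi_m:=U_1\ldots U_mx,\qquad
\phi_m:=\sum_{\alpha_1,\ldots,\alpha_m}\norm{L_{\alpha_1}(U_1)\ldots L_{\alpha_m}(U_m)x}.
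\]
Let $\phi_{m,N}$ be the part of the last sum in which some $\alpha_j$ equals $(N',k)$ with $N'\geq N$. By independence, $\E\phi_m\leq C^m\norm x$ and $\E\psi_m=G^mx$. Also $\phi_{m,N}$ decreases in $N$, and $\E\phi_{m,N}\to0$.

Multiplying out \eqref{eq:expand}, we get almost surely, for large $n$ and $N\leq n<2N$,
\[
\sup_{\abs z\leq R}\|(W_n(z)-e^{Gz})x\|\leq\sum_{m\geq1}\Bigl(R^m\Bigl\|\Ucal_n\psi_m-\frac{G^mx}{m!}\Bigr\|+\Ucal_n\phi_{m,N}\Bigr).
\]
By Lemma~\ref{l:ustat}, each term tends to $0$ almost surely; for the second summand note that its upper limit is at most $\E\phi_{m,N_0}/m!$ for every $N_0$. The $m$-th term is at most $2\sup_n\Ucal_n\phi_m+(R\norm G)^m\norm x/m!$. This majorant is almost surely summable by the Borel--Cantelli lemma, because
\[
\Pr\Bigl\{\sup_n\Ucal_n\phi_m>2^{-m}\Bigr\}\leq2(8C)^m\norm x/m!.
\]
Dominated convergence concludes the proof.
\end{proof}

\begin{proof}[Proof of the `only if' part of Theorem~\ref{t:strong}]
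Denote $Q_k(w):=e^{A_1w}\ldots e^{A_kw}$. It is distributed as $V_k(w)$, so it satisfies \eqref{eq:lower}. Fix $x$. Almost surely both $Q_n(z/n)x$ and $Q_{n-1}(z/n)x$ converge to $e^{Gz}x$ uniformly for $\abs z\leq\delta_0$. Hence
\[
Z_n:=\sup_{\abs w\leq\delta_0/n}\|Q_{n-1}(w)(e^{A_nw}-I)x\|\to0\quad\text{almost surely}.
\]
Let $E_n$ be the event that $\|(e^{A_nw}-I)x\|>1$ for some $\abs w\leq\delta_0/n$. The event that $n$ is the last index in $[l,m]$ for which $E_n$ occurs is determined by $A_n,\ldots,A_m$, and these are independent of $Q_{n-1}$. Choose $w$ as in Step~1 of \S\ref{s:weak}, apply \eqref{eq:lower} conditionally and sum over $n$. We get
\[
\Pr(E_l\cup\ldots\cup E_m)\leq2\Pr\Bigl\{\sup_{n\geq l}Z_n>1/2\Bigr\}.
\]
So almost surely only finitely many of the independent events $E_n$ occur, and $\sum_n\Pr(E_n)<\infty$. By Lemma~\ref{l:growth}(b),
\[
\sum_n\Pr\{\rho(x)>(1+\norm x)n/\delta_0\}<\infty,
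\]
i.e.\ $\E\rho(x)<\infty$. Finally, $G=\E A$ by \eqref{eq:add} and Mourier's LLN.
\end{proof}

\section{Real time and the norm topology}
\label{s:norm}

The following theorem is a weak-law counterpart of \cite[Corollary~2.3]{Kom}. It needs no integrability and includes a converse.

\begin{theorem}
\label{t:norm}
Let $A,A_1,A_2,\ldots$ be i.i.d.\ with values in a norm separable subset of $\Lcal(X)$. Let $G\in\Lcal(X)$ and $T>0$. The following are equivalent:
\begin{enumerate}
\item[(a)] $\sup_{t\in[0,T]}\|W_n(t)-e^{Gt}\|\to0$ in probability;
\item[(b)] $\norm{S_n/n-G}\to0$ in probability;
\item[(c)] $\sup_{\abs z\leq R}\|W_n(z)-e^{Gz}\|\to0$ in probability for every $R>0$.
\end{enumerate}
\end{theorem}

For matrices, by the Kolmogorov--Feller theorem, (b) means that $s\Pr\{\norm A>s\}\to0$ and $\E(A\ind_{\norm A\leq s})\to G$ as $s\to\infty$.

\begin{proof}
Let $\mathfrak A$ be the closed algebra generated by $I$, $G$ and the given separable subset. It is a separable Banach space, on which the $A_i$ act by left multiplication. For this action $[U]=\E\norm U^\theta$. Under (b), condition \eqref{eq:add} holds in $\mathfrak A$. Lemma~\ref{l:sums} with $x=I$ gives $s\Pr\{\norm A>s\}\to0$, and hence \eqref{eq:tail}. So Theorem~\ref{t:weak} with $x=I$ gives (c). Clearly (c) implies (a). It remains to derive (b) from (a). We may assume that $T=1$.

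\emph{Step 1: the tail of $\norm A$.}
Let $Q_k$ be as in \S\ref{s:strong}. By (a) and continuity, there is $\delta>0$ such that for all $k$
\[
\Pr\Bigl\{\sup_{0\leq w\leq\delta/k}\norm{Q_k(w)-I}>1/11\Bigr\}\leq1/3.
\]
Fix $m$, put $h:=\delta/m$, and let $\tau$ be the first $k$ with $\sup_{0\leq w\leq h}\norm{Q_k(w)-I}>1/5$. If $Q_m$ and $Q_k^{-1}Q_m$ are both within $1/11$ of $I$, then $Q_k$ is within $1/5$ of $I$. Since $Q_k^{-1}Q_m$ is independent of $\{\tau=k\}$ and distributed as $Q_{m-k}$, we get $\frac23\Pr\{\tau\leq m\}\leq\frac13$.

On $\{\tau>m\}$, for all $k\leq m$ and $w\in[0,h]$,
\[
\|e^{A_kw}-I\|=\|Q_{k-1}(w)^{-1}(Q_k(w)-Q_{k-1}(w))\|\leq1/2.
\]
Then the identity $e^{A_kh}-I=A_k\int_0^he^{A_kw}dw$ gives $h\norm{A_k}\leq1$. By \eqref{eq:union}, $\Pr\{\norm A>m/\delta\}\leq1/m$. Thus $\Pr\{\norm A>s\}\leq c/s$ for some $c$ and all $s>0$.

\emph{Step 2: the numbers $b_k:=[S_k]^{1/\theta}/k$ are bounded.}
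They are finite by Step~1. For $L\geq1$, $h>0$ and $\abs w\leq h$ put
\[
\Delta_i:=A_iw+\ind_{h\norm{A_i}\leq L}(e^{A_iw}-I-A_iw).
\]
The second summand has norm at most $e^L(h\norm{A_i})^2\ind_{h\norm{A_i}\leq L}$. Since $2\theta>1$, Step~1 gives, in the notation of Lemma~\ref{l:comp},
\begin{equation}
\label{eq:trunc}
[\Sigma_k-wS_k]\leq C_Lhk,\qquad\Pr\{\Pi_n\not\equiv Q_n\}\leq cnh/L.
\end{equation}

Suppose that $(b_k)$ is unbounded. Let $n\to\infty$ along the indices with $b_n=\max_{k\leq n}b_k$. Take $\varepsilon>0$ with $50\varepsilon^\theta\leq1$, and put $L=1$ and $w=h=\varepsilon/(nb_n)$. For large $n$, \eqref{eq:trunc} gives $[\Sigma_k]\leq2\varepsilon^\theta(k/n)^\theta$ for all $k\leq n$. So $[\Pi_n-I-\Sigma_n]\leq100\varepsilon^{2\theta}$ by Lemma~\ref{l:comp}. Since $nh\to0$, (a) and \eqref{eq:trunc} show that $\Pi_n-I$ and $\Sigma_n-hS_n$ tend to $0$ in probability. Hence $Y_n:=S_n/(nb_n)$ satisfies
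\[
\limsup\Pr\{\norm{Y_n}>2\gamma\}\leq100\varepsilon^\theta\gamma^{-\theta}\quad\text{for every }\gamma>0.
\]
As $\varepsilon$ can be arbitrarily small, $Y_n\to0$ in probability.

Hoffmann-J{\o}rgensen's inequality \cite[Proposition~6.8]{LT} states that, for independent vectors $\xi_1,\ldots,\xi_n$ with partial sums $s_k$,
\[
\E\max_k\norm{s_k}^\theta\leq2\cdot4^\theta\Bigl(\E\max_i\norm{\xi_i}^\theta+t^\theta\Bigr)
\]
whenever $\Pr\{\max_k\norm{s_k}>t\}\leq(2\cdot4^\theta)^{-1}$. Take $\xi_i=A_i/(nb_n)$. By \eqref{eq:ms} any $t>0$ is admissible for large $n$, and $\E\max_i\norm{\xi_i}^\theta=O(b_n^{-\theta})$ by Step~1. So $\E\norm{Y_n}^\theta\to0$. This contradicts $\E\norm{Y_n}^\theta=1$.

\emph{Step 3: conclusion.}
Now take $h=4/n$ and $w=z/n$. By Step~2, \eqref{eq:trunc} and Lemma~\ref{l:comp}, for each $L$ the quantities $[\Pi_n]$ are bounded uniformly in $n$ and $\abs z\leq4$. Also $\Pi_n\equiv W_n$ with probability at least $1-4c/L$. By \eqref{eq:sub}, $\abs{W_n}_2$ is bounded in probability.

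For every $\varepsilon>0$ there is $C_\varepsilon$ such that all entire functions satisfy
\[
\norm{f'(0)}\leq\varepsilon\abs f_2+C_\varepsilon\sup_{t\in[0,1]}\norm{f(t)}.
\]
For scalar $f$ this follows by contradiction from Montel's theorem and the identity theorem. The general case follows by applying functionals. Taking $f(z)=W_n(z)-e^{Gz}$, we obtain (b).
\end{proof}

\section{Examples}
\label{s:exam}

We use Dirac notation for basis vectors and coordinate functionals. In the first three examples $X=\ell_p$, $1\leq p<\infty$, with indices starting from zero, and $\xi\geq1$ is a random variable. Put $m:=\lceil\xi^p\rceil+1$. Given $\xi$, let $(u,v)$ be a uniformly chosen ordered pair of distinct elements of $\{1,\ldots,m\}$. By H\"older's inequality,
\begin{equation}
\label{eq:spread}
\E(\xi\abs{x_u})=\E(\xi\abs{x_v})\leq\E(\xi m^{-1/p})\norm x\leq\norm x.
\end{equation}

\begin{example}[arbitrary tails of the norm]
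Let $A:=\xi\ket u\bra v$. Then $\norm A=\xi$, $A^2=0$ and $\rho(x)=\xi\abs{x_v}$. By \eqref{eq:spread} and Theorems~\ref{t:weak} and~\ref{t:strong}, the weak law holds, and for $p>1$ so does the strong law, whatever the distribution of $\xi$ is. All matrix entries are non-negative, so $\norm{W_n(1)}\geq\max_{i\leq n}\xi_i/n$. If $s\Pr\{\xi>s\}\to\infty$, then $\norm{W_n(1)}\to\infty$ in probability.
\end{example}

\begin{example}[Corollary~\ref{c:weak} is sharp]
\label{ex:sharp}
Take any $\xi$ with $\sup_ss\Pr\{\xi>s\}=\infty$. For $j\in\N$ choose $s_j$ with $s_j\Pr\{\xi>s_j\}\geq2\cdot4^j$. Put $n_j:=\lceil1/\Pr\{\xi>s_j\}\rceil$, so that $s_j\geq4^jn_j$. Let
\[
a:=\sum_j2^{-j}n_j\ind_{\xi>s_j},\qquad A:=a\ket u\bra0+\xi\ket u\bra u.
\]
Then $a\leq\xi$ and $\E a\leq2$. So $\xi\leq\norm A\leq2\xi$, and $\E\norm{Ax}\leq3\norm x$ by \eqref{eq:spread}. Thus \eqref{eq:add} holds.

However, for $n=n_j$, with probability at least $1-1/e$ there is $i\leq n$ with $\xi_i>s_j$. Since all entries are non-negative, in this case
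\[
\norm{W_n(1)\ket0}\geq\frac{\|A_i^2\ket0\|}{2n^2}=\frac{a_i\xi_i}{2n^2}\geq2^{j-1}.
\]
So the weak law fails already at the real time $t=1$.
\end{example}

\begin{example}[necessity in SOT needs complex time]
Again let $\sup_ss\Pr\{\xi>s\}=\infty$. Let $\sigma$ be an independent symmetric sign, and
\[
A:=i\sigma\sum_k\min(k,\xi)\ket k\bra k.
\]
Each diagonal entry is bounded and has mean zero. For real $t$ the operators $W_n(t)$ are diagonal isometries. So by the scalar strong law, $W_n(t)x\to x$ almost surely, uniformly on segments, for every $x$. But $s\Pr\{\norm{A\ket k}>s\}$ is unbounded in $(s,k)$. By Lemma~\ref{l:sums}, there is no $G$ for which \eqref{eq:add} holds for all $x$.
\end{example}

\begin{example}[the criterion for the strong law fails in $\ell_1$]
\label{ex:l1}
For $l\geq2$ put $N_l:=4^l$. Index the basis of $\ell_1$ by two symbols $a,b$, the numbers $k\in\N$, and the pairs $(l,v)$ with $1\leq v\leq N_l^3$. Let $\zeta\in\N$ be a random variable such that $\Pr\{\zeta=k\}$ is non-increasing, hence at most $1/k$, and $\Pr\{\zeta>k\}$ is of order $1/\log\log k$ as $k\to\infty$. Define $A$ as follows.
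\begin{itemize}
\item With probability $1/2$ it is of \emph{level $0$}, and $A:=\ket\zeta\bra a$.
\item With probability $1/(lN_l)$ it is of \emph{level $l\geq2$}, and
\[
A:=\ket{l,v}\psi+N_l^3\ket b\bra{l,v},\qquad\psi:=\sum_{k\in\N}\beta_k\sigma_k\bra k.
\]
Here $v$ is uniform, $\beta_k\in\{0,1\}$ has mean $1/N_l$, $\sigma_k$ is a symmetric sign, and all these variables are independent.
\item Otherwise $A:=0$.
\end{itemize}

First we check that $\E\rho(x)<\infty$. We may assume that $\norm x\leq1$. Since $A^3=0$, we have $\rho(x)\leq\norm{Ax}+\|A^2x\|^{1/2}$. Averaging over $v$ gives $\E\norm{Ax}\leq2$. At level $l\geq2$ we have $A^2=N_l^3\ket b\psi$, and otherwise $A^2=0$. Denote, with sums over $k\in\N$,
\[
y_l:=N_l\sum_{\abs{x_k}\leq1/N_l}\abs{x_k}^2,\qquad z_l:=\sum_{\abs{x_k}>1/N_l}(\abs{x_k}/N_l)^{1/2}.
\]
Summing geometric series, we get $\sum_ly_l\leq2$ and $\sum_lz_l\leq2$. In $\psi(x)$ estimate the contribution of the small coordinates by its second moment, and that of the large ones by subadditivity of the square root. Then by H\"older's inequality
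\[
\E\|A^2x\|^{1/2}=\sum_{l\geq2}\frac1l\E\bigl(\abs{N_l\psi(x)}^{1/2}\bigm|\text{level }l\bigr)\leq\sum_{l\geq2}\frac{y_l^{1/4}+z_l}l<\infty.
\]

Now we show that the strong law fails. Let $E_l$ be the event that there are $i\in(N_l,2N_l]$ of level $l$ and $j\in(2N_l,3N_l]$ of level $0$ with $\beta^{(i)}_{\zeta_j}=1$. We use three times that $1-(1-q)^N\geq Nq/2$ for $Nq\leq1$. An index $i$ of level $l$ exists with probability at least $1/(2l)$. The number $D\leq N_l$ of distinct values $\zeta_j$ has mean at least $N_l\Pr\{\zeta>N_l\}/4$. For the first such $i$, given these values, $\beta^{(i)}$ equals $1$ on one of them with probability at least $D/(2N_l)$. Hence
\[
\Pr(E_l)\geq\Pr\{\zeta>N_l\}/(16l),
\]
which is of order $1/(l\log l)$. The events $E_l$ are independent, so almost surely infinitely many of them occur.

Multiplying out the exponentials gives
\[
\bra bW_n(1)\ket a=n^{-3}\sum_{i<j\leq n}c_iN_{l_i}^3\beta^{(i)}_{\zeta_j}\sigma^{(i)}_{\zeta_j}.
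\]
Here $i$ has level $l_i\geq2$, $j$ has level $0$, and $c_i$ is $1/2$ plus the number of $i'<i$ with $(l_{i'},v_{i'})=(l_i,v_i)$. Condition on everything except the signs. Then this is a linear combination of independent symmetric signs. On $E_l$, for $n=3N_l$, one of its coefficients is at least $1/54$, so its modulus is at least $1/54$ with conditional probability at least $1/2$. By Fatou's lemma, with probability at least $1/2$ this happens for infinitely many $n$.

On the other hand, $(\E A)\ket k=0$ for $k\in\N$, so $\bra be^{\E A}\ket a=0$. Thus $W_n(1)\ket a$ does not converge to $e^{\E A}\ket a$ almost surely, although by Theorem~\ref{t:weak} it does so in probability.
\end{example}

\end{document}
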